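# One Dataset Replays Every Policy: Exact Multi-Policy Evaluation for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating $K$ policies on-policy, with $m$ episodes each, takes $Km$ episodes. Known ways of sharing episodes at polynomial cost need similar policies or give only approximate guarantees. We show that a finite MDP requires neither concession. In an unknown layered MDP with $S$ states and $A$ actions, our algorithm collects $\tilde O(S^2Am)$ episodes in expectation. Without further interaction, it can then produce, for any policy, $m$ episodes that have *exactly* the on-policy distribution. A matching lower bound shows that the minimax cost for $K$ policies is $\tilde\Theta(m\min\{K,S^2A\})$. Random stopping is essential: with a fixed budget, even matching the on-policy variance without bias can take $Km$ episodes. We also determine the exact cost per replayed episode in a fixed MDP as $m$ grows.

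## 1 Introduction

Model selection in reinforcement learning (RL) calls for the performance of many candidate policies. The trusted method is to run each of the $K$ candidates for $m$ episodes. These episodes are independent draws from the right distribution, so sample means are unbiased and finite-sample tests are valid. The cost, however, is $Km$ episodes.

Liu, Chen, and Zhang (2025) asked for a shared dataset that serves every target as well as its own on-policy data, and whose size does not grow with $K$. They designed a behavior policy under which importance sampling is unbiased and has at most the on-policy variance. The variance guarantee requires a similarity condition at every state. It also uses exact second-moment value functions, which in practice are fitted to offline data. This leaves the underlying question open. *In an unknown MDP, with arbitrary targets, how many episodes are needed to do as well as $m$ on-policy episodes for each target?*

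We answer this question under a demanding reading of "as well". The dataset must let us *replay* each target, that is, output $m$ episodes with exactly the on-policy law. Every guarantee for on-policy data then carries over unchanged, whether it concerns means, quantiles or confidence intervals.

If the environment can be reset to any state, this is easy: draw one successor for each state-action pair. With ordinary episodes, it is not clear that polynomial cost is possible. A state reached with probability $10^{-9}$ must appear in the replay with that probability, followed by whatever action the target takes there. Returning to it to try a second action takes about $10^9$ episodes. Approximate methods can ignore such states, but an exact method cannot.

We make two contributions.

First, we give an algorithm that replays *all* policies from $\tilde O(S^2Am)$ episodes in expectation (Theorems 1 and 2). It uses no similarity condition, offline data, resets or lower bound on visitation probabilities. It runs in polynomial expected time for Markov targets, and it also replays learning algorithms (Corollary 1).

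Second, we determine the limits of sharing. The minimax cost for $K$ targets is $\tilde\Theta(m\min\{K,S^2A\})$. When all policies are targets, merely matching the on-policy variance is just as costly (Theorem 3). Fixed budgets allow no sharing in the worst case (Theorem 4). In a fixed MDP, the optimal cost per replayed episode tends to an explicit coverage coefficient (Theorem 5).

## 2 Related Work

**Multiple target policies.** Liu, Chen, and Zhang (2025) extend the behavior policy design of Liu and Zhang (2024) to several similar targets. Dann, Ghavamzadeh, and Marinov (2023), Chen, Pacchiano, and Paschalidis (2025), and Russo and Pacchiano (2025) give instance-dependent bounds for estimating all values to accuracy $\epsilon$ with high probability. *Our guarantee concerns the whole law of the episodes and has no error term.*

**Reusing transitions.** The trajectory trees of Kearns, Mansour, and Ng (1999) contain an exact episode for every policy, but they require a generative model. Wang et al. (2020) synthesize trajectories from online data and tolerate a small fraction of failures. Li et al. (2011) replay logged data in contextual bandits.

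Closest to our goal, Mandel et al. (2016) simulate learners in MDPs from a given log; see also Tang et al. (2022). Their queue and per-state evaluators halt when data run out, which can bias the result. Their unbiased evaluator accepts whole episodes, at a rate that can be exponentially small in the horizon. The basic operation of Section 4 is their queue evaluator. *We add a way to collect data and to correct that evaluator so that it always succeeds and is exact.*

**Exploration.** Reward-free exploration gathers data for near-optimal planning under every reward (Jin et al. 2020; Zhang, Du, and Ji 2020). Our explorer combines the inverse-count bonus of Ménard et al. (2021) with a missing-mass term in the spirit of Good (1953). The coefficient in Theorem 5 is a case of the active coverage complexity of Al-Marjani, Tirinzoni, and Kaufmann (2023). *Reward-free bounds diverge as the permitted error tends to zero, whereas ours permits no error in distribution.*

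**Exact simulation.** Bernoulli factories turn coins of unknown bias into coins of a prescribed bias (Keane and O'Brien 1994; Nacu and Peres 2005). Our stopping rule borrows their idea of averaging over the order of past samples, which Łatuszyński et al. (2011) express through reverse martingales. *Here one stopping time must serve all policies, and the cost of a sample is unknown and unbounded.*

## 3 Background

We study a finite-horizon MDP with layered state space $\mathcal S=\mathcal S_0\sqcup\dots\sqcup\mathcal S_T$, where $\mathcal S_0=\{s_0\}$. It has $S=|\mathcal S|$ states in total and $A\ge2$ actions. An MDP with $S'$ states, horizon $T$ and a random initial state fits this form with $S=O(S'T)$.

A *pair* is $x=(s,a)$ with $s\notin\mathcal S_T$. It yields an observed reward $r(x)$ and a successor drawn from a distribution $p_x$ on the next layer. For a function $V$ on states, $p_xV$ and $\mathbb V_{p_x}(V)$ denote its mean and variance under $p_x$.

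Policies may be randomized and may depend on the history of the episode. We write $P_\pi$ for the law of an episode under $\pi$, $G$ for its total reward, and $J(\pi)\doteq\mathbb E_\pi[G]$. The probability that $\pi$ visits $x$ is $d_\pi(x)$. The largest probability with which a policy can visit $s$ is $\theta(s)$, and $\theta(s,a)\doteq\theta(s)$. We set $D\doteq SA$ and $L\doteq\lceil4\log_2D\rceil$. The symbol $\lesssim$ hides an absolute constant.

A *method* knows the state and action spaces, the set $\Pi$ of targets, and $m$. It does not know $p$ or $r$. It runs episodes adaptively and stops, almost surely, after a random number $n$ of them. The observed episodes form the *transcript*. The method is then given $\pi\in\Pi$ and must answer without further interaction. We use two criteria, each required in every MDP and for every $\pi\in\Pi$.

- The method is **exact** if it outputs $m$ episodes with law $P_\pi^{\otimes m}$.
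- The method is **variance-matching** if it outputs an unbiased estimate of $J(\pi)$ with variance at most $\mathbb V_\pi(G)/m$.

The second criterion is the one pursued by Liu, Chen, and Zhang (2025). An exact method meets it by averaging the $m$ returns.

Both criteria average over the data and the method's own randomness, with $\pi$ chosen independently of the data. Outputs for different targets may be dependent. This does not affect union bounds over targets.

## 4 Exact Replay in Statistics

We first set navigation aside and suppose that independent samples from each $p_x$ arrive in batches. In this section, either $\Pi$ is finite, or $m=1$ and $\Pi$ is the set of all policies.

A *pool* $B$ assigns a finite multiset $B(x)$ of successors to each pair. Its *size* is the vector $(|B(x)|)_x$. To *play* $\pi$ on $B$, we generate $m$ episodes, taking actions from $\pi$ and drawing successors from $B(x)$ uniformly without replacement. The play *fails* if it needs a successor from an exhausted multiset. Let $f_\pi(B)$ be the probability of failure, and define

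$$\beta(B)\doteq\max_{\pi\in\Pi}f_\pi(B),\qquad \Psi(N)\doteq\mathbb E[\beta(B)],$$

where in the second definition $B$ consists of $N(x)$ independent draws from each $p_x$.

For $B'\subseteq B$, playing on $(B',B)$ means drawing from $B'(x)$ until it is exhausted, and only then from $B(x)\setminus B'(x)$. The failure probability of this play satisfies $f_\pi(B',B)\le f_\pi(B')$.

A *schedule* is a sequence of sizes $0=N_0\le N_1\le\cdots$. The pool $B_\ell$ at *level* $\ell$ holds, for each $x$, the first $N_\ell(x)$ terms of an i.i.d. sequence with law $p_x$. These sequences are independent of each other and of the schedule, which may be random.

Collecting data until no policy can fail is too expensive. Consider a chain in which each of two actions advances with probability $1/2$ and otherwise leaves the chain. With one successor stored per pair, some policy can reach depth $t$ in the pool with probability $(3/4)^t$. A real episode reaches that depth with probability $2^{-t}$, so the expected cost is at least $(3/2)^t$.

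Algorithm 1 avoids this cost by stopping at random, possibly while failure can still occur. It then corrects for the stopping during replay.

---

**Algorithm 1: Stop and Replay**

*Stopping.* For $\ell=1,2,\dots$:

1. Obtain $B_\ell$. Choose $\pi^*_\ell\in\arg\max_{\pi\in\Pi}f_\pi(B_\ell)$ as a function of $B_\ell$.
2. Continue with probability $f_{\pi^*_\ell}(B_{\ell-1},B_\ell)/\beta(B_{\ell-1})$, where $0/0\doteq0$. Otherwise stop and set $\Lambda\doteq\ell$.

*Replay of $\pi$.* Start at $(\ell,B)=(\Lambda,B_\Lambda)$ and repeat the following *trial*:

1. Draw a sub-pool $B'\subseteq B$ of size $N_{\ell-1}$ without replacement, and play $\pi$ on $(B',B)$.
2. If the play succeeds and uses an element of $B\setminus B'$, **output** its episodes and halt.
3. If the play succeeds within $B'$, move to $(\ell-1,B')$ with probability $\dfrac{\beta(B')-f_\pi(B')}{1-f_\pi(B')}$.
4. In all other cases, stay at $(\ell,B)$.

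---

Every pair in the output has been sampled, so its reward is known.

**Lemma 1 (Stopping).** *The function $\Psi$ is nonincreasing. Given the schedule, $\Pr(\Lambda>\ell\mid B_\ell)=\beta(B_\ell)$, and hence $\Pr(\Lambda>\ell)=\Psi(N_\ell)$.*

Collection therefore continues exactly as often as the worst-served policy would fail. For any other policy, $\beta-f_\pi$ is the probability of continuing needlessly. Step 3 of the replay returns this probability to the lower level.

**Theorem 1 (Exactness).** *If $\Psi(N_\ell)\to0$ almost surely, then for every $\pi\in\Pi$, Algorithm 1 terminates almost surely and its output has law $P_\pi^{\otimes m}$.*

Appendices A.1 and A.2 prove these two statements.

## 5 Exact Replay in Reinforcement Learning

We now obtain the pools from online episodes. Take $m=1$ and let $\Pi$ be the set of all policies. We will spend about $2^\ell$ episodes on level $\ell$, so Lemma 1 tells us to make $\sum_\ell2^\ell\Psi(N_\ell)$ small. A bound of order $2^{-\ell}$ on $\Psi(N_\ell)$ would not even make this sum finite.

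For a transition kernel $q$, a bonus $b\ge0$ on pairs, and a deterministic Markov policy $\pi$, define the *truncated value* by $V=0$ on $\mathcal S_T$ and

$$V(s)\doteq\min\{1,\;b(x)+q_xV\},\qquad x=(s,\pi(s)).$$

Write $v_\pi(q,b)\doteq V(s_0)$ and $v(q,b)\doteq\max_\pi v_\pi(q,b)$. Dynamic programming finds a policy that is optimal at all states.

Empirical kernels are taken to be uniform at pairs without data. An episode visits each pair at most once. Hence a pool of size $N$ with empirical kernel $\hat p$ has $\beta(B)=v(\hat p,\mathbf 1\{N=0\})$. We measure the quality of a size $N$ by

$$U(N)\doteq v\big(p,\;1/(1+N)\big).$$

**Lemma 2 (Failure Probability).** *For every size $N$,*

$$\Psi(N)\lesssim L\,U(N)\qquad\text{and}\qquad\Psi(N)\lesssim LD^2\sum_{s:\,\theta(s)\le U(N)}\theta(s).$$

We prove this in Appendix A.3. The second bound will show that a level is almost free unless some state has $\theta(s)$ near $2^{-\ell}$. Only $\tilde O(S)$ levels have this property, however rare the states are.

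Algorithm 2 produces the schedule and the pools. After $i$ exploration episodes, let $c_i(x)$ and $c_i(x,s)$ count the visits to $x$ and the transitions from $x$ to $s$ in those episodes. Let $\hat p^{\,i}$ be their empirical kernel, and set

$$b_i(x)\doteq\frac{1+k_i(x)}{1+c_i(x)},\qquad k_i(x)\doteq\sum_{s:\,c_i(x,s)\ge1}\min\Big\{1,\frac{T^2}{c_i(x,s)}\Big\}.$$

---

**Algorithm 2: Data Collection at Level $\ell$**

1. *Explore.* Bring the number of exploration episodes up to $2^\ell$. Exploration episode $i+1$ runs $\mu_i\in\arg\max_\mu v_\mu(\hat p^{\,i},b_i)$.
2. *Set sizes.* A *sweep* is one new episode of each of $\mu_0,\dots,\mu_{2^\ell-1}$. Run one sweep, with visit counts $\tilde c_\ell$, and set $N_\ell(x)\doteq\max\{N_{\ell-1}(x),\lfloor\tilde c_\ell(x)/L\rfloor\}$.
3. *Fill.* Run further sweeps until they contain at least $N_\ell(x)-N_{\ell-1}(x)$ visits to every $x$. Add the successors from the first $N_\ell(x)-N_{\ell-1}(x)$ of these visits to the pool.

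---

Steps 1 and 2 never look at the episodes of step 3. This keeps the schedule independent of the stored successors. For the analysis, we imagine Algorithm 2 running at all levels, even after $\Lambda$.

**Lemma 3 (Exploration).** *There are random variables $Z\ge L$ and $e_1,e_2,\ldots\ge0$, with $\mathbb E[Z^{10}]\lesssim L^{10}$ and $\sum_\ell e_\ell\le SD$, such that almost surely*

$$2^\ell\,U(N_\ell)\lesssim Z^8(D+e_\ell)\qquad\text{for all }\ell\ge1.$$

Appendix A.4 gives the proof. The same $Z$ serves all levels. This matters because a factor growing with $\ell$ would make the final cost depend on the rarest state.

**Theorem 2 (Replay of All Policies).** *Run $m$ independent copies of Algorithms 1 and 2, and replay one episode from each. This method is exact for the set of all policies, and in every MDP*

$$\mathbb E[n]\lesssim m\,S^2A\log^{10}(SA).$$

*Collection takes $O(S^2A)$ operations per episode. Replaying a Markov policy takes $O(mS^3A\log(SA))$ operations in expectation. An arithmetic step, a biased coin flip and a hypergeometric draw each count as one operation.*

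Appendix A.5 derives the theorem from the three lemmas. The data collection does not depend on the targets, so they can be specified afterwards. We can also replay, for each target, its own variance-reducing behavior policy (Liu and Zhang 2024). Each target then gets the benefit of a design made for it alone.

**Corollary 1 (Replay of Learners).** *The same dataset exactly simulates $m$ episodes of any online learning algorithm.*

*Proof.* Fix the learner's random seed and the first $j-1$ replayed episodes. Its behavior in episode $j$ is then a history-dependent policy that is independent of copy $j$. Replay that policy from copy $j$, discarding the unsuccessful trials. ∎

## 6 Optimality

Running the targets separately is exact and costs $Km$ episodes. Up to logarithms, the better of this method and Theorem 2 is optimal. The suprema below range over all MDPs on the given state space.

**Theorem 3 (Minimax Cost).** *For all $S\ge32$ and $A\ge2$, there is a state space with at most $S$ states and horizon $O(\log S)$ on which the following hold for all $K,m\ge1$.*

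1. *For some set of at most $K$ deterministic Markov policies, every exact method has*
$$\sup\mathbb E[n]\gtrsim m\min\{K,\;S^2A/\log S\}.$$
2. *For the set of all deterministic Markov policies, every variance-matching method has $\sup\mathbb E[n]\gtrsim mS^2A/\log S$.*

Thus, when all policies are targets, exact replay costs only logarithmically more than matching the variance. The next result shows why $n$ has to be random.

**Theorem 4 (No Sharing with a Fixed Budget).** *For all $K,A\ge2$, there are $K$ deterministic Markov policies on a state space with horizon $T=\lceil\log_AK\rceil+2$ and $2T$ states such that the following holds. Every variance-matching method for which $n$ is uniformly integrable over MDPs has $\sup\mathbb E[n]\ge Km$.*

Uniform integrability holds for fixed budgets, and whenever $\sup\mathbb E[n^{1+\epsilon}]<\infty$ for some $\epsilon>0$. On the same state space with $A=2$, Theorem 2 uses $m\,\mathrm{polylog}(K)$ episodes in expectation. Random stopping therefore gives an exponential saving. Both lower bounds are proved in Appendix A.6. They do not conflict with the theorems of Liu, Chen, and Zhang (2025), whose behavior policy depends on the true MDP.

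The hard instances use states that are rare relative to $m$. In a fixed MDP the cost can be much smaller. With $\theta_\Pi(x)\doteq\max_{\pi\in\Pi}d_\pi(x)$ and $0/0\doteq0$, define

$$\kappa\doteq\min_\mu\max_x\frac{\theta_\Pi(x)}{d_\mu(x)}\;\in\;\big[1,\min\{|\Pi|,SA\}\big].$$

**Theorem 5 (Cost in a Fixed MDP).** *Let $\Pi$ be finite, and suppose that each layer after the first has at least two states. Every exact method has $\mathbb E[n]\ge\kappa m$ in every MDP. There are exact methods, one for each $m$, for which $\mathbb E[n]/m\to\kappa$ in every MDP as $m\to\infty$.*

We prove this in Appendix A.7. For exact replay with large $m$, the right measure of similarity is therefore $\kappa$. It depends only on how the targets' visitation probabilities overlap.

## 7 Conclusion

A single online dataset of polynomial expected size can stand in exactly for the on-policy data of every policy. The minimax cost for $K$ targets is $\tilde\Theta(m\min\{K,S^2A\})$, and removing the dependence on $K$ requires random stopping.

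Our results are theoretical and concern finite MDPs. We have not optimized the constants or the logarithmic factors. A natural next step is a single method that achieves both Theorem 2 and Theorem 5, with a sharp bound for intermediate $m$.

## A Proofs

### A.1 Proof of Lemma 1

Condition on the schedule. By exchangeability, given $B_\ell$, the pool $B_{\ell-1}$ is distributed as a sub-pool of size $N_{\ell-1}$ drawn without replacement. Reading such a sub-pool in random order, and then the remainder in random order, reads $B_\ell$ in uniformly random order. Hence, for every $\pi$,

$$f_\pi(B_\ell)=\mathbb E[f_\pi(B_{\ell-1},B_\ell)\mid B_\ell]\le\mathbb E[\beta(B_{\ell-1})\mid B_\ell].\tag{1}$$

Maximizing over $\pi$ and taking expectations gives $\Psi(N_\ell)\le\Psi(N_{\ell-1})$. The schedule is arbitrary, so $\Psi$ is nonincreasing.

We prove the second claim by induction. It holds for $\ell=0$ because $\beta(B_0)=1$. The increment $B_\ell\setminus B_{\ell-1}$ is independent of everything at earlier levels, so the inductive hypothesis gives

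$$\Pr(\Lambda>\ell-1\mid B_{\ell-1},B_\ell)=\beta(B_{\ell-1}).\tag{2}$$

The stopping rule then gives $\Pr(\Lambda>\ell\mid B_{\ell-1},B_\ell)=f_{\pi_\ell^*}(B_{\ell-1},B_\ell)$. Since $\pi^*_\ell$ is a function of $B_\ell$, the equality in (1) yields $\Pr(\Lambda>\ell\mid B_\ell)=f_{\pi_\ell^*}(B_\ell)=\beta(B_\ell)$. ∎

### A.2 Proof of Theorem 1

Condition on the schedule and fix $\pi\in\Pi$. By Lemma 1, $\Lambda<\infty$ almost surely. Let $u(B)\doteq\beta(B)-f_\pi(B)\ge0$, and note that $u(B_0)=0$.

Consider a trial at $(\ell,B)$. Given $B'$, it produces an output with probability $f_\pi(B')-f_\pi(B',B)$, and it moves down with probability $u(B')$. By (1), (2) and Lemma 1, the probability that it does one or the other is

$$w_\ell(B)\doteq\mathbb E[\beta(B_{\ell-1})\mid B_\ell=B]-f_\pi(B)=\Pr(\Lambda=\ell\mid B_\ell=B)+u(B).\tag{3}$$

The replay can start at $(\ell,B)$ only if the first term on the right is positive. It can move there only if the second is positive. Thus $w_\ell(B)>0$ at every position it visits. It never moves below level 1, so it terminates almost surely.

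Fix a sequence $\omega$ of $m$ episodes. Let $\rho_\ell(B)$ be the probability that a replay started at $(\ell,B)$ outputs $\omega$. Let $g(B',B)$ be the probability that a play on $(B',B)$ produces $\omega$ and uses an element of $B\setminus B'$. Conditioning on the first trial gives

$$w_\ell(B_\ell)\rho_\ell(B_\ell)=\mathbb E\big[g(B_{\ell-1},B_\ell)+u(B_{\ell-1})\rho_{\ell-1}(B_{\ell-1})\,\big|\,B_\ell\big],\tag{4}$$

where $\rho_0\doteq0$.

Let $\Gamma_\ell$ be the set of sequences of $m$ episodes that visit each $x$ at most $N_\ell(x)$ times. Shuffling an i.i.d. sequence within two blocks leaves it i.i.d. Therefore

$$\mathbb E[g(B_{\ell-1},B_\ell)]=P_\pi^{\otimes m}(\omega)\,\mathbf 1\{\omega\in\Gamma_\ell\setminus\Gamma_{\ell-1}\}.$$

Put $a_\ell\doteq\mathbb E[u(B_\ell)\rho_\ell(B_\ell)]\ge0$, so that $a_0=0$. By (3) and (4),

$$\begin{aligned}\Pr(\Lambda=\ell,\ \text{output}=\omega)&=\mathbb E\big[(w_\ell(B_\ell)-u(B_\ell))\,\rho_\ell(B_\ell)\big]\\&=P_\pi^{\otimes m}(\omega)\,\mathbf 1\{\omega\in\Gamma_\ell\setminus\Gamma_{\ell-1}\}+a_{\ell-1}-a_\ell.\end{aligned}$$

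Summing over $\ell$ gives $\Pr(\text{output}=\omega)\le P_\pi^{\otimes m}(\omega)$. Both sides sum to one over $\omega$, so they are equal. ∎

### A.3 Proof of Lemma 2

Backward induction shows that $v_\pi(q,b)$ is monotone and subadditive in $b$, and that $v_\pi(q,\lambda b)\le\lambda v_\pi(q,b)$ for $\lambda\ge1$. We also have

$$v_\pi(p,b)\le\sum_xd_\pi(x)b(x),\qquad U(N)\ge\frac{\theta(x)}{1+N(x)}\quad\text{for all }x.\tag{5}$$

The first inequality drops the truncation. The second keeps only the bonus at $x$.

The following auxiliary lemma is a form of the familiar total-variance argument.

**Lemma 4 (Change of Kernel).** *Let $V$ be the truncated value of $(q,b,\pi)$. Suppose that a kernel $q'$ and a function $\epsilon\ge0$ satisfy, for all $x$,*

$$q_xV\le(1+4/T)\,q'_xV+\tfrac13\mathbb V_{q'_x}(V)+\epsilon(x).$$

*Then $v_\pi(q,b)\le3e^{12}\,v_\pi(q',b+\epsilon)$.*

*Proof.* The function $\phi(y)\doteq y+y^2$ is increasing and $3$-Lipschitz on $[0,1]$, and $\phi(q'_xV)=q'_x\phi(V)-\mathbb V_{q'_x}(V)$. For $x=(s,\pi(s))$, the variance terms cancel in

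$$\begin{aligned}\phi(V(s))&\le\phi(q'_xV)+3\Big(b(x)+\tfrac4Tq'_xV+\tfrac13\mathbb V_{q'_x}(V)+\epsilon(x)\Big)\\&\le(1+12/T)\,q'_x\phi(V)+3\big(b(x)+\epsilon(x)\big).\end{aligned}$$

Let $V'$ be the truncated value of $(q',b+\epsilon,\pi)$. By backward induction, $\phi(V)\le3(1+12/T)^{T-t}V'$ on $\mathcal S_t$. Indeed, if $V'(s)=1$ we use $\phi\le2$, and otherwise we use the display. Taking $t=0$ proves the lemma. ∎

We turn to Lemma 2. Let $\hat p$ be the empirical kernel of a random pool of size $N$. Fix a nonrandom bonus $b$, and let $V$ be the optimal truncated value for $(\hat p,b)$. On the layer that follows $x$, the function $V$ is independent of $\hat p_x$.

Since $e^y\le1+y+y^2$ for $y\le1$, the Chernoff bound with parameter $1/3$ gives, for $N(x)\ge1$,

$$\Pr\Big(\hat p_xV>p_xV+\tfrac13\mathbb V_{p_x}(V)+\frac{3z}{N(x)}\Big)\le e^{-z}.$$

By a union bound, there is a random $\zeta\ge0$ with $\mathbb E[\zeta]\le1+\ln D$ such that Lemma 4 applies with $q=\hat p$, $q'=p$ and $\epsilon=(1+6\zeta)/(1+N)$. Pairs with $N(x)=0$ satisfy its hypothesis because $\epsilon(x)\ge1$. Hence

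$$\mathbb E[v(\hat p,b)]\lesssim v(p,b)+L\,U(N).\tag{6}$$

Taking $b=\mathbf 1\{N=0\}\le1/(1+N)$ proves the first bound.

For the second bound, write $U=U(N)>0$. If $U=1$, the term $\theta(s_0)=1$ makes the claim trivial. Otherwise define

$$N'(x)\doteq\max\{0,\lceil\theta(x)/U\rceil-1\}.$$

By (5), $N'\le N$ and $U(N')\le DU$. Moreover, $N'(x)\ge1$ exactly when $\theta(x)>U$.

A play on a pool of size $N'$ can fail only after moving from a pair $x$ with $\theta(x)>U$ to a state $s$ with $\theta(s)\le U$. With $\hat p$ now the kernel of this pool, we get $\beta\le\sum_{x,s}v(\hat p,\mathbf 1_x)\,\hat p_x(s)$, where the sum runs over such $x$ and $s$. The factor $v(\hat p,\mathbf 1_x)$ depends only on layers before $x$, so it is independent of $\hat p_x$. Lemma 1 and (6) give

$$\Psi(N)\le\Psi(N')\lesssim\sum_{x,s}\big(\theta(x)+LDU\big)p_x(s)\lesssim LD\sum_{x,s}\theta(x)p_x(s).$$

The claim follows because $\theta(x)p_x(s)\le\theta(s)$ and there are at most $D$ pairs. ∎

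### A.4 Proof of Lemma 3

**Step 1: concentration at all times.** Let $y_i(x)\doteq1+\sum_{j<i}d_{\mu_j}(x)$. Let $Z$ be the least integer $z\ge L$ for which the following hold for all $x$, $i$ and $\ell$.

- **(a)** $|c_i(x,E)-c_i(x)p_x(E)|\le c_i(x)p_x(E)/j+jz$ for every integer $1\le j\le2T$ and every set $E$ that is a singleton or has the form $\{s:p_x(s)\le\lambda\}$.
- **(b)** If $c_i(x,s)\ge1$, then $c_i(x)p_x(s)\ge e^{-z}$.
- **(c)** $y_i(x)/(5z)\le1+c_i(x)\le5z\,y_i(x)$.
- **(d)** $y_{2^\ell}(x)\le17z\,(1+N_\ell(x))$.

We claim that $\Pr(Z>z)\lesssim D^3e^{-z}$ for integers $z\ge L$. This gives $\mathbb E[Z^{10}]\lesssim L^{10}$.

Let $X_i$ be a sum of indicators and $\bar X_i$ the sum of their conditional means. For $|\lambda|\le1$, the process $\exp(\lambda(X_i-\bar X_i)-\lambda^2\bar X_i)$ is a supermartingale. By Ville's maximal inequality with $\lambda=\pm1/j$, we have $|X_i-\bar X_i|\le\bar X_i/j+jz$ for all $i$, except with probability $2e^{-z}$. Applied to the successive successors of $x$, this gives (a), with $O(D^3)$ choices of $(x,E,j)$. Applied with $j=2$ to the visits to $x$, it gives (c).

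For (b), the probability that $s$ occurs among the first $e^{-z}/p_x(s)$ successors of $x$ is at most $e^{-z}$.

For (d), condition on all exploration episodes. Then $\tilde c_\ell(x)$ is a sum of independent indicators with mean $\bar c_\ell\doteq y_{2^\ell}(x)-1$. At the first level where $\bar c_\ell\ge2^j$, the Chernoff bound gives $\tilde c_\ell(x)\ge2^{j-1}$, except with probability $e^{-2^j/8}$. These probabilities sum to at most $2e^{-z}$ over $2^j\ge8z$. Outside these events, monotonicity of $N_\ell$ gives $1+N_\ell(x)\ge\bar c_\ell/(4L)$ whenever $\bar c_\ell\ge16z$. This implies (d), which is trivial when $\bar c_\ell<16z$.

**Step 2: comparing the two kernels.** Fix $i$ and $x$. In this step, write $c=c_i(x)$, $k=k_i(x)$, $p=p_x$ and $q=\hat p^{\,i}_x$. We show that for each $\nu\in\{p,q\}$ and every $V$ with values in $[0,1]$,

$$|qV-pV|\le\tfrac4T\,\nu V+\tfrac13\mathbb V_\nu(V)+O(Z^2)\,b_i(x).\tag{7}$$

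If $c=0$, this holds because $b_i(x)=1$. Suppose $c\ge1$. Put $\Delta(s)\doteq|q(s)-p(s)|$ and $\xi(s)\doteq|V(s)-\nu V|\le1$. Then $|qV-pV|\le\sum_s\Delta(s)\xi(s)$ and $\nu\xi\le2\nu V$. Using (a) with $2j$, together with $p(s)\le\nu(s)+\Delta(s)$, we get

$$\Delta(s)\le\frac{\nu(s)}j+\frac{4jZ}c\qquad(1\le j\le T).\tag{8}$$

We split the successors into three groups.

*Frequent successors*, with $cq(s)\ge16T^2Z$. Take $j=T$ in (8). The last term is at most $q(s)/(4T)\le(\nu(s)+\Delta(s))/(4T)$. Hence $\Delta(s)\le2\nu(s)/T$.

*Infrequent successors*, with $1\le cq(s)<16T^2Z$. There are at most $16Zk$ of them. If $\xi(s)>0$, taking $j=\min\{T,\lceil3/\xi(s)\rceil\}$ in (8) gives

$$\Delta(s)\xi(s)\le\frac{\nu(s)\xi(s)}T+\frac{\nu(s)\xi(s)^2}3+\frac{16Z}c.$$

*Unseen successors.* By (a) with $j=2$, they all lie in $E\doteq\{s:cp(s)\le4Z\}$, and each $s\in E$ has been seen at most $8Z$ times. Each seen element of $E$ adds at least $1/(8Z)$ to $k$, so $c_i(x,E)\le64Z^2k$. Applying (a) to $E$ gives $p(E)\le(128Z^2k+4Z)/c$. This bounds the contribution of the group.

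Adding the three groups and using $(1+k)/c\le2b_i(x)$ proves (7).

By (7), Lemma 4 applies in both directions between $p$ and $\hat p^{\,i}$. Therefore

$$U(c_i)\le v(p,b_i)\lesssim Z^2v(\hat p^{\,i},b_i)=Z^2v_{\mu_i}(\hat p^{\,i},b_i)\lesssim Z^4v_{\mu_i}(p,b_i).$$

Let $\gamma_i(x)\doteq\ln(y_{i+1}(x)/y_i(x))$. Since $y_{i+1}\le2y_i$, we have $d_{\mu_i}(x)/y_i(x)\le2\gamma_i(x)$. With (5) and (c), this gives

$$U(c_i)\lesssim Z^5\sum_x\gamma_i(x)\big(1+k_i(x)\big).\tag{9}$$

**Step 3: the total contribution of $k_i$.** Fix $(x,s)$ and suppose $c_i(x,s)\ge1$. Properties (b) and (c) give the lower bound, and (a) and (c) the upper bound, in

$$\frac{e^{-Z}}{5Z}\le y_i(x)p_x(s)\le60Z^2c_i(x,s).$$

So the term of $s$ in $k_i(x)$ vanishes until $y_i(x)p_x(s)$ reaches $e^{-Z}/(5Z)$. After that it is at most $\min\{1,60Z^2T^2/(y_i(x)p_x(s))\}$.

By telescoping, the sum of $\gamma_i(x)$ over the $i$ for which $y_i(x)p_x(s)\in[\alpha,\alpha']$ is at most $\ln(2\alpha'/\alpha)$. The range up to $60Z^2T^2$ therefore contributes $O(Z)$. The dyadic ranges above it contribute a geometric series of sum $O(1)$. Summing over $(x,s)$,

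$$\sum_{i\ge0}\sum_x\gamma_i(x)k_i(x)\le C\,ZSD$$

for an absolute constant $C$. Let $e_\ell$ be the part of this sum with $2^{\ell-1}\le i<2^\ell$, divided by $CZ$. Then $\sum_\ell e_\ell\le SD$.

**Step 4: a recursion over levels.** Let $h_\ell\doteq2^\ell U(c_{2^\ell})$, so that $h_0\le1$. By (c) and (5),

$$\frac{y_{2^\ell}(x)}{y_{2^{\ell-1}}(x)}\le1+\frac{2^{\ell-1}\theta(x)}{y_{2^{\ell-1}}(x)}\le1+5Zh_{\ell-1}.$$

Sum (9) over $2^{\ell-1}\le i<2^\ell$. Since $U(c_i)$ is nonincreasing in $i$, we obtain

$$h_\ell\lesssim Z^5D\ln(1+5Zh_{\ell-1})+Z^6e_\ell.$$

Using $\ln(1+y)\le\sqrt y$ and $e_\ell\le D^2$, induction gives $h_\ell\lesssim D^2Z^{11}$ for all $\ell$. The logarithm in the last display is therefore $O(Z)$, and so $h_\ell\lesssim Z^6(D+e_\ell)$.

Finally, (c) and (d) give $1+c_{2^\ell}\le85Z^2(1+N_\ell)$. Hence $2^\ell U(N_\ell)\le85Z^2h_\ell$, which proves the lemma. ∎

### A.5 Proof of Theorem 2

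It suffices to treat $m=1$. Generate the episodes of step 3, at each level, by giving every pair a fresh i.i.d. sequence of successors that is read in order. The algorithm stores a prefix of each sequence, and the length of that prefix is determined by steps 1 and 2. The pools therefore have the law assumed in Section 4.

**Cost of a level.** Condition on all earlier levels and on step 1 of level $\ell$. Fix $x$. Let $\bar c$ be the mean number of visits to $x$ in a sweep, and let $X_j$ count the visits in $j$ sweeps of step 3. These $j$ sweeps are insufficient for $x$ only if $\tilde c_\ell(x)\ge L(X_j+1)$. For $j\ge1$ and $z=1+j/2$, this event has probability at most

$$z^{-L}\,\mathbb E\big[z^{\tilde c_\ell(x)}\big]\,\mathbb E\big[z^{-LX_j}\big]\le z^{-L}\exp\big(\bar c(z-1)-j\bar c(1-z^{-L})\big)\le z^{-L}.$$

Step 3 thus takes at most $1+D\sum_{j\ge1}(1+j/2)^{-L}\le2$ sweeps in expectation. Given all earlier levels, level $\ell$ costs at most $4\cdot2^\ell$ episodes in expectation. By Lemma 1,

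$$\mathbb E[n]\le8\,\mathbb E\sum_{\ell\ge0}2^\ell\,\Psi(N_\ell).\tag{10}$$

**Summing over levels.** By Lemma 3, $2^\ell U(N_\ell)\le Y$ for all $\ell\ge0$, where $Y=CD^2Z^8$ for an absolute constant $C\ge1$. Call a level $\ell\ge1$ *active* if some state satisfies $D^{-2}\le2^\ell\theta(s)\le Y$. There are $O(SZ)$ active levels. Lemma 3 and the first bound of Lemma 2 give

$$\sum_{\ell\text{ active}}2^\ell\Psi(N_\ell)\lesssim LZ^8\sum_{\ell\text{ active}}(D+e_\ell)\lesssim SDZ^{10}.$$

At an inactive level, every state with $\theta(s)\le U(N_\ell)$ has $2^\ell\theta(s)<D^{-2}$. The second bound of Lemma 2 gives

$$\sum_{\ell\text{ inactive}}2^\ell\Psi(N_\ell)\lesssim LD^2\sum_s\ \sum_{\ell:\,2^\ell\theta(s)<D^{-2}}2^\ell\theta(s)\le2LS.$$

Substituting into (10) gives $\mathbb E[n]\lesssim SDL^{10}$. These bounds also show that $\Psi(N_\ell)\to0$ almost surely, so Theorem 1 gives exactness.

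**Running time.** Each exploration episode and each stopping decision needs $O(1)$ dynamic programs, of cost $O(S^2A)$ each. The same holds for each trial with a Markov target, which also needs at most $S^2A$ hypergeometric draws. It remains to show that the expected number of trials is $O(SL)$.

Condition on the schedule. Let $\alpha_\ell(B)$ be the probability that the replay visits $(\ell,B)$ and that $\Lambda\le\ell_{\max}$. We claim that $\alpha_\ell(B)\le\Pr(B_\ell=B)\,w_\ell(B)$. This is trivial for $\ell>\ell_{\max}$. If it holds at level $\ell+1$, then moves from that level into $(\ell,B)$ have total probability

$$\sum_{B^+:\,w_{\ell+1}(B^+)>0}\alpha_{\ell+1}(B^+)\,\frac{\Pr(B_\ell=B\mid B_{\ell+1}=B^+)\,u(B)}{w_{\ell+1}(B^+)}\le\Pr(B_\ell=B)\,u(B).$$

Adding the probability of starting at $(\ell,B)$ and using (3) proves the claim. Now let $\ell_{\max}\to\infty$. A visit lasts $1/w_\ell(B)$ trials on average, so the expected number of trials at level $\ell$ is at most $\Pr(w_\ell(B_\ell)>0)$.

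The event $w_\ell(B_\ell)>0$ requires a state $s$ with two properties. We bound their probabilities, now averaging over the schedule as well.

- The state equals $s_0$ or appears in $B_\ell$. This has probability $O(2^\ell\theta(s))$, since filling the first $\ell$ levels takes $O(2^\ell)$ episodes in expectation.
- Some action has $N_{\ell-1}(s,a)=0$. By (5), this implies $2^{\ell-1}\theta(s)\le Y$, which has probability at most $\mathbb E[Y]/(2^{\ell-1}\theta(s))$.

The minimum of $1$ and these two bounds sums over $\ell$ to $O(\log\mathbb E[Y])=O(L)$. Summing over $s$ completes the proof. ∎

### A.6 Proofs of Theorems 3 and 4

**The instances.** A deterministic tree leads from $s_0$ to any chosen one of $I$ states in a common layer. Call the $IA$ pairs at these states *gates*. Below them lie chains $0,1,\dots,R$, each with $H+1$ states, followed by one terminal state. Every action advances along the current chain.

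Every gate enters chain $j\ge1$ with probability $\lambda_j$, where $\sum_j\lambda_j<1$, and enters chain $0$ otherwise. Action $0$ at the last state of a chain $j\ge1$ earns reward $1$. All other rewards are $0$.

Fix $M$ gates and $Q$ distinct action sequences of length $H$. For such a gate $x$ and such a sequence $\sigma$, the policy $\pi_{x,\sigma}$ goes through $x$, plays $\sigma$ in whichever chain it enters, and ends with action $0$. The policy $\pi_{x,\sigma,j}$ is the same, except that it ends with action $1$ in every chain other than $j$. We consider a method that is exact for all $\pi_{x,\sigma}$, or variance-matching for all $\pi_{x,\sigma,j}$. We may assume that $\sup\mathbb E[n]<\infty$.

**What the transcript must contain.** Say that a transcript *covers* $(x,\sigma,j)$ if it contains a transition from $x$ into chain $j$ and, for each $i\le H$, a use of action $\sigma_i$ at the $i$th state of chain $j$. We claim that

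$$\Pr\big(\text{the transcript covers }(x,\sigma,j)\big)\ge\frac{m\lambda_j}{1+m\lambda_j}.\tag{11}$$

Take a transcript of positive probability that does not cover $(x,\sigma,j)$. Redirect a missing transition to chain $0$. The transcript still has positive probability in the modified MDP, where neither $\pi_{x,\sigma}$ nor $\pi_{x,\sigma,j}$ can reach the end of chain $j$. The conditional law of the method's output, given the transcript, is the same in both MDPs.

On this transcript, an exact method therefore never outputs an episode of $\pi_{x,\sigma}$ that reaches the end of chain $j$. Overall it must output one with probability $1-(1-\lambda_j)^m\ge m\lambda_j/(1+m\lambda_j)$. This proves (11) for exact methods.

A variance-matching method must estimate $J(\pi_{x,\sigma,j})$ by $0$ on this transcript, because the return is identically zero in the modified MDP. In the original MDP the estimate has mean $\lambda_j$ and second moment at most $\lambda_j^2+\lambda_j/m$. The Cauchy–Schwarz inequality gives $\lambda_j^2\le\Pr(\text{cover})\,(\lambda_j^2+\lambda_j/m)$, which is (11).

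**Counting.** Write $\lambda=\lambda_j>0$, and let $W$ count the collected episodes that enter chain $j$. Then $\mathbb E[W]=\lambda\,\mathbb E[n]$. For this $j$, the number of covered $(x,\sigma)$ is $0$ if $W=0$, at most $1$ if $W=1$, and at most $QW\le2Q(W-1)$ otherwise. Summing (11) over $(x,\sigma)$ gives

$$\frac{MQm\lambda}{1+m\lambda}\le\Pr(W\ge1)+2Q\,\mathbb E[(W-1)_+].\tag{12}$$

*Proof of Theorem 3.* Substituting $\mathbb E[(W-1)_+]=\lambda\mathbb E[n]-\Pr(W\ge1)$ into (12) gives

$$\mathbb E[n]\ge\frac{Mm}{2(1+m\lambda)}+\Big(1-\frac1{2Q}\Big)\frac{\Pr(W\ge1)}\lambda.$$

Moreover,

$$\frac{\Pr(W\ge1)}\lambda=\sum_{i\ge1}\Pr(n\ge i,\ \text{and none of the first }i-1\text{ episodes enters chain }j).$$

Each term is a polynomial in $\lambda$. By Fatou's lemma, the lower limit of the sum as $\lambda\to0$ is at least the value of $\mathbb E[n]$ at $\lambda=0$.

Let $n_j$ be the supremum of $\mathbb E[n]$ over instances with $\lambda_i=0$ for all $i>j$. We have shown that

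$$n_j\ge\frac{Mm}2+\Big(1-\frac1{2Q}\Big)n_{j-1}.$$

If $R\ge Q$, iterating gives $n_R\ge(1-e^{-1/2})MQm$.

Choose $I=\lfloor S/8\rfloor$, $H=\lceil\log_2S\rceil$ and $R=\lfloor S/(4H+4)\rfloor\ge1$. An $A$-ary tree of depth $\lceil\log_AI\rceil$ needs at most $3I$ states, and the chains need at most $S/2$. With the terminal state, the total is at most $S$. We also have $R\le A^H$ and $IAR\gtrsim S^2A/\log S$.

For part 1, take $M=\min\{K,IA\}$ and $Q=\min\{R,\lfloor K/M\rfloor\}$. There are $MQ\le K$ policies $\pi_{x,\sigma}$, and $MQ\ge\frac12\min\{K,IAR\}$. For part 2, take $M=IA$ and $Q=R$. ∎

*Proof of Theorem 4.* Take $I=M=R=1$, $H=\lceil\log_AK\rceil$ and $Q=K$, with the tree reduced to $s_0$. The targets are the $K$ policies $\pi_{x,\sigma,1}$.

We have $\Pr(W\ge1)\le\lambda\sup\mathbb E[n]$, which tends to $0$ with $\lambda$. Each episode after the first entry into chain $1$ enters it with conditional probability $\lambda$. Hence $\mathbb E[(W-1)_+]\le\lambda\,\mathbb E[n\mathbf 1\{W\ge1\}]$, and this is $o(\lambda)$ by uniform integrability. Dividing (12) by $\lambda$ and letting $\lambda\to0$ gives $Km\le\sup\mathbb E[n]$. ∎

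### A.7 Proof of Theorem 5

**Lower bound.** We use a standard change of measure (Kaufmann, Cappé, and Garivier 2016). Assume $\mathbb E[n]<\infty$, and let $n(x)$ count the collected visits to $x$. Replace $p_x$ by a different distribution $p'_x$ with full support on the next layer, so that $\eta\doteq\mathrm{KL}(p_x\|p'_x)\in(0,\infty)$.

By Wald's identity, the KL divergence between the two laws of the transcript is $\eta\,\mathbb E[n(x)]$. By exactness, the divergence between the two laws of the output for $\pi$ is $\eta\,m\,d_\pi(x)$. The data-processing inequality gives $\mathbb E[n(x)]\ge m\theta_\Pi(x)$ for every $x$.

The vector $\mathbb E[n(\cdot)]/\mathbb E[n]$ is an average of visitation vectors, so it equals $d_\mu$ for some policy $\mu$. Hence $\mathbb E[n]\ge m\max_x\theta_\Pi(x)/d_\mu(x)\ge\kappa m$.

**Upper bound.** We run Algorithm 1 once, for the given $m$ and $\Pi$. Put $\delta\doteq m^{-1/8}$. At every level, first run $\lceil\sqrt m\rceil$ pilot episodes of the uniform policy. Call a pair *seen* if a pilot episode has visited it. Unseen pairs have size $0$.

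At level 1, use the empirical kernel $\check p$ of the pilot episodes to compute $\check\theta_\Pi$ and a minimizer $\check\mu$ in the definition of $\kappa$. Set $N_1(x)=\lceil(1+\delta)m\check\theta_\Pi(x)\rceil$ on seen pairs. Fill the pool with new episodes, each following $\check\mu$ with probability $1-\delta$ and the uniform policy otherwise.

At later levels, set $N_\ell(x)=2m$ on seen pairs and fill the pool using the uniform policy. As in Appendix A.5, the schedule is independent of the stored successors. If $\ell\ge2$ and all reachable pairs are seen, then $\Psi(N_\ell)=0$. This happens eventually, so the method is exact for every $m$ by Theorem 1.

Now fix the MDP and let $m\to\infty$. Constants may depend on the MDP and on $\Pi$. Let $F$ be the event that, at level 1, every reachable pair $x$ is seen and satisfies $|\check p_x(s)-p_x(s)|\le m^{-1/6}p_x(s)$ for all $s$. Chernoff bounds give $\Pr(F^c)\le e^{-\Omega(m^{1/6})}$.

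On $F$, all visitation probabilities of all policies are estimated within a factor $1\pm o(\delta)$. For large $m$ we then have $N_1\ge(1+\delta/2)m\theta_\Pi$. Another Chernoff bound gives

$$\Psi(N_1)\le\sum_{\pi\in\Pi}P_\pi^{\otimes m}(\Gamma_1^c)=o(1).$$

On $F$, the time to fill each pair with $N_1(x)>0$ is negative binomial, with mean at most $(1+o(1))\kappa m$ and variance $O(m)$. The largest of these times therefore has mean at most $(1+o(1))\kappa m$. Off $F$, level 1 costs $O(m/\delta)$ episodes in expectation, so this case contributes $o(1)$.

Each later level costs $O(m)$ episodes in expectation, given the past. By Lemma 1, level 2 is reached with probability $o(1)$. A level $\ell\ge3$ is reached only if some reachable pair is still unseen at level $\ell-1$, which has probability $e^{-\Omega(\ell\sqrt m)}$. The later levels thus contribute $o(m)$ in total, and $\mathbb E[n]\le(1+o(1))\kappa m$. ∎
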